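# A SHORT PROOF OF THE ASYMPTOTIC LINEARITY OF L-ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give an elementary proof of the theorem of Hönschová and Rublík on the asymptotic linearity of $L$-estimates. The score function and its derivative obey power bounds near $0$ and $1$, and the sampled distribution, which need not be integrable, obeys a matching integral condition. The remainder is $\mathcal O_P(1/n)$ for the integral coefficients, and for the functional coefficients it is at least as small as in the original theorem. One Taylor inequality handles both cases. The only probabilistic tools are a union bound, the binomial variance and Markov's inequality.

Mathematics Subject Classification: Primary 62G30; Secondary 62G20.

Keywords: $L$-estimates, asymptotic linearity, order statistics.

## 1. Assumptions and main results

Let $X_n^{(1)}\le\dots\le X_n^{(n)}$ be the order statistics of a random sample $X_1,\dots,X_n$ from a distribution function $F$. Hönschová and Rublík [8, Theorem 1] approximated $L$-estimates with a score function $J$ by averages of independent variables, without requiring a finite mean. Our purpose is to reach their conclusions by a short, self-contained argument. We first list their conditions, keeping their labels. Write
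$$F^{-1}(u)=\inf\{x:F(x)\ge u\},\qquad m=F^{-1}(\tfrac12),$$
$$d=\inf\{x:F(x)>0\},\qquad D=\sup\{x:F(x)<1\}.$$
We set $J(0)=J(1)=0$, so that integrals involving $J(F(y))$ extend in effect over $(d,D)$.

**(A1)** $F$ is continuous, and strictly increasing on $(d,D)$.

**(A2)** $J$ is differentiable on $(0,1)$, and the Lebesgue integral
$$\mu=\int_0^1J(u)F^{-1}(u)\,du \tag{1}$$
is finite.

**(A3)** For some $\gamma_d,\gamma_D>-2$ and $K>0$,
$$|J(u)|\le Ku^{1+\gamma_d},\qquad |J'(u)|\le Ku^{\gamma_d}\qquad(0<u<\tfrac12),$$
$$|J(u)|\le K(1-u)^{1+\gamma_D},\qquad |J'(u)|\le K(1-u)^{\gamma_D}\qquad(\tfrac12<u<1).$$

**(A4)** For some $\kappa_d<\gamma_d+1$ and $\kappa_D<\gamma_D+1$,
$$\int_d^mF(x)^{\kappa_d}\,dx<\infty,\qquad \int_m^D(1-F(x))^{\kappa_D}\,dx<\infty .$$

**(A5)** The function $H(x)=\int_x^\infty|J(F(y))|\,dy$ is finite, the integrals $\int H\,dF$ and $\int J(F(y))F(y)\,dy$ are finite, and $F(x)H(x)\to0$ as $|x|\to\infty$.

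Conditions (A1) and (A5) will not be needed. For $\delta>0$ and $n\ge2$ put
$$r_n(\delta)=\begin{cases}n^{-1}\log n,&\delta=1,\\ n^{-\min\{1,\delta\}},&\delta\ne1.\end{cases}$$

**THEOREM 1.** *Assume* (A2)–(A4) *and define*
$$\psi(x)=\int_{-\infty}^{\infty}J(F(y))F(y)\,dy-\int_x^\infty J(F(y))\,dy. \tag{2}$$

(I) *The statistic with the integral coefficients,*
$$\tilde L_n=\sum_{i=1}^n\tilde c_{ni}X_n^{(i)},\qquad \tilde c_{ni}=\int_{(i-1)/n}^{i/n}J(u)\,du,$$
*satisfies*
$$\tilde L_n=\mu+\frac1n\sum_{i=1}^n\psi(X_i)+\mathcal O_P\Big(\frac1n\Big). \tag{3}$$

(II) *The statistic with the functional coefficients,*
$$L_n^*=\sum_{i=1}^nc_{ni}X_n^{(i)},\qquad c_{ni}=\frac1nJ\Big(\frac i{n+1}\Big),$$
*satisfies, with $\lambda=2+\min\{\gamma_d,\gamma_D\}$,*
$$L_n^*=\mu+\frac1n\sum_{i=1}^n\psi(X_i)+R_n,\qquad R_n=\mathcal O_P(r_n(\lambda)). \tag{4}$$
*In particular, whenever $\beta_d,\beta_D>0$ are such that $\delta_1=2+\gamma_d-1/\beta_d$ and $\delta_2=2+\gamma_D-1/\beta_D$ are positive,*
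$$R_n=\mathcal O_P\big(r_n(\min\{\delta_1,\delta_2\})\big). \tag{5}$$

The theorem of [8] asserts (3) under (A1)–(A5). It asserts (5) if, in addition, $|x|^{\beta_d}F(x)$ is bounded near $d$ and $|x|^{\beta_D}(1-F(x))$ is bounded near $D$. Hence Theorem 1 contains it in full. The two additional hypotheses can be dropped because (A4) already controls the tails (Lemma 2 below).

Under (A2)–(A4) the function $\psi$ is bounded, as we shall see, and $E\psi(X_1)=0$ by Fubini's theorem. Therefore $\sqrt n(\tilde L_n-\mu)$ converges in distribution to $N(0,E\psi^2(X_1))$, and so does $\sqrt n(L_n^*-\mu)$ if $\lambda>\frac12$.

Earlier representations are due to Govindarajulu and Mason [5], with remainder $o_P(n^{-1/2})$, and to Jurečková and Sen [9, Section 4.3], with remainder $\mathcal O_P(1/n)$ under other conditions; they are compared in [8]. Several of our ingredients are known. The integral formula (7) for the remainder is classical (Boos [2], Serfling [10, Section 8.2], [9]) and is also the starting point of [8]. For Lipschitz $J$ it is standard to bound this remainder by a multiple of $\int(F_n-F)^2dx$, where $F_n$ is the empirical distribution function, and then to take moments. See [10], Helmers, Janssen and Serfling [7], and Chen and Shao [3] for that setting, and Helmers and Hušková [6] for related results with unbounded scores. Beare and Kaji [1] use the same first-moment computation, with a truncation, for integrated quantiles under heavy tails. Linear bounds on $F_n$ go back to Daniels [4]; they were applied to $L$-statistics by Shorack [11] and are used in [8] as well. We prove the crude version that we need.

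The simplification comes from inequality (9), a weighted substitute for the Lipschitz bound which stays valid at the endpoints $0$ and $1$. In part (I) it permits taking expectations. This removes the weighted maximal inequality for the empirical process, the lower linear bounds on $F_n$, and the separate treatment of the region outside the sample range, all of which occur in [8]. In part (II) the same inequality compares $c_{ni}$ with $\tilde c_{ni}$ term by term. Thus $L_n^*$ needs no expansion of its own, and no truncated centring constants or boundary terms appear.

## 2. Proofs

Conditions (A2)–(A4) are in force from now on. Put $Q=F^{-1}$, and recall that $Q(u)\le x$ if and only if $u\le F(x)$. We may take $X_i=Q(U_i)$, where $U_1,\dots,U_n$ are independent and uniform on $(0,1)$. Then
$$X_n^{(i)}=Q(U_n^{(i)}),\qquad F_n(x)=\frac1n\,\#\{j:U_j\le F(x)\}.$$
The letter $K$ stands for finite constants which depend only on $F$, $J$, the exponents in (A3) and (A4), and the parameter $a$ introduced below.

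Let $w(u)=u^{\gamma_d}(1-u)^{\gamma_D}$. By (A3) and (A4),
$$|J'(u)|\le Kw(u),\qquad |J(u)|\le Ku(1-u)w(u),\qquad \int_d^Dw(F)F(1-F)\,dx<\infty. \tag{6}$$
Consequently $J$ is locally Lipschitz and integrable on $(0,1)$. Also $J\circ F$ is integrable on the real line, so $\psi$ is well defined and bounded. Define
$$V(s,t)=\int_s^t\big(J(u)-J(s)\big)\,du,\qquad 0<s<1,\quad 0\le t\le1 .$$

**Proof of Theorem 1(I).** *The remainder.* Let $Q_n$ be the quantile function of $F_n$. Then $\tilde L_n=\int_0^1JQ_n\,du$ and
$$Q_n(u)-Q(u)=\int_{-\infty}^\infty\big(\mathbf 1\{u\le F(x)\}-\mathbf 1\{u\le F_n(x)\}\big)\,dx .$$
Multiply by $J(u)$ and integrate over $u$. Fubini's theorem applies, because for fixed $u$ the integrand does not change sign and $\int_0^1|J|\,|Q_n-Q|\,du<\infty$. Since $F_n=F$ outside $[d,D]$, we get the first of the identities
$$\tilde L_n-\mu=\int_d^D\!\!\int_{F_n(x)}^{F(x)}J(u)\,du\,dx,\qquad \frac1n\sum_{i=1}^n\psi(X_i)=\int_d^DJ(F)(F-F_n)\,dx .$$
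The second is immediate from (2). Subtraction gives
$$\tilde R_n:=\tilde L_n-\mu-\frac1n\sum_{i=1}^n\psi(X_i)=-\int_d^DV\big(F(x),F_n(x)\big)\,dx. \tag{7}$$

*A Taylor inequality.* Fix $a\ge1$. We claim that if $0<s<1$, $0\le t\le1$ and
$$t\le as,\qquad 1-t\le a(1-s), \tag{8}$$
then
$$|V(s,t)|\le Kw(s)(t-s)^2. \tag{9}$$
As $V(s,\cdot)$ is continuous on $[0,1]$, and (8) persists when $t$ moves towards $s$, we may suppose that $0<t<1$. Taylor's formula reads
$$V(s,t)=(t-s)^2\int_0^1\theta\,J'(u_\theta)\,d\theta,\qquad u_\theta=\theta s+(1-\theta)t .$$
By (8), both ratios $u_\theta/s$ and $(1-u_\theta)/(1-s)$ lie in $[\theta,a]$, and at least one of them is $\ge1$. With $g=\min\{0,\gamma_d,\gamma_D\}$ it follows that
$$w(u_\theta)\le a^{|\gamma_d|+|\gamma_D|}\,\theta^{g}\,w(s).$$
Now (9) follows from (6), since $g>-2$ makes $\int_0^1\theta^{1+g}\,d\theta$ finite.

*An event on which* (8) *holds.* For $a>e$ let $A$ be the event that
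$$U_n^{(i)}\ge\frac i{an}\quad\text{and}\quad 1-U_n^{(n+1-i)}\ge\frac i{an}\qquad\text{for } i=1,\dots,n. \tag{10}$$
A union bound over the $i$-element subsets of the sample gives
$$P\Big(U_n^{(i)}<\frac i{an}\Big)\le\binom ni\Big(\frac i{an}\Big)^i\le\Big(\frac ea\Big)^i .$$
Summing over $i$ and using symmetry, we obtain
$$P(A^c)\le\frac{2e}{a-e}\qquad\text{for every } n. \tag{11}$$
If $F_n(x)=i/n>0$, then $F(x)\ge U_n^{(i)}$. If $1-F_n(x)=i/n>0$, then $F(x)<U_n^{(n+1-i)}$. Hence on $A$ the numbers $s=F(x)$, $t=F_n(x)$ satisfy (8) for all $x\in(d,D)$.

*Conclusion.* Since $E(F_n(x)-F(x))^2=F(x)(1-F(x))/n$, relations (7), (9) and (6) yield
$$E\big(|\tilde R_n|\,\mathbf 1_A\big)\le\frac Kn\int_d^Dw(F)F(1-F)\,dx\le\frac Kn .$$
By Markov's inequality and (11),
$$P\big(n|\tilde R_n|>M\big)\le\frac{2e}{a-e}+\frac KM .$$
Choosing first $a$ and then $M$ large proves (3). $\square$

For the second part we need two deterministic bounds, one for the coefficients and one for the quantiles. Put $s_i=i/(n+1)$.

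**LEMMA 1.** *For $i=1,\dots,n$ we have $|\tilde c_{ni}-c_{ni}|\le Kn^{-2}w(s_i)$.*

**Proof.** By the definition of $V$,
$$\tilde c_{ni}-c_{ni}=V\Big(s_i,\frac in\Big)-V\Big(s_i,\frac{i-1}n\Big).$$
Both $t=i/n$ and $t=(i-1)/n$ satisfy $|t-s_i|\le1/n$, and both satisfy (8) with $s=s_i$ and $a=2$. Apply (9). $\square$

**LEMMA 2.** *Let $p_d=\max\{\kappa_d,0\}$ and $p_D=\max\{\kappa_D,0\}$. Then*
$$|Q(u)|\le Ku^{-p_d}(1-u)^{-p_D},\qquad 0<u<1 .$$

**Proof.** We have $F(x)\ge u$ for $x\ge Q(u)$, and $F(x)<u$ for $x<Q(u)$. Therefore
$$0\le u^{p_d}\big(m-Q(u)\big)\le\int_{Q(u)}^mF^{p_d}\,dx\le\int_d^mF^{\kappa_d}\,dx\qquad(u\le\tfrac12),$$
$$0\le(1-u)^{p_D}\big(Q(u)-m\big)\le\int_m^{Q(u)}(1-F)^{p_D}\,dx\le\int_m^D(1-F)^{\kappa_D}\,dx\qquad(u>\tfrac12).$$
The right-hand sides are finite by (A4), and $u^{-p_d}$ and $(1-u)^{-p_D}$ are both at least $1$. $\square$

**Proof of Theorem 1(II).** On the event $A$, (10) gives $U_n^{(i)}\ge s_i/a$ and $1-U_n^{(i)}\ge(1-s_i)/a$. So Lemma 2 shows that
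$$|X_n^{(i)}|\le Ks_i^{-p_d}(1-s_i)^{-p_D},\qquad i=1,\dots,n .$$
Put $\rho=2+\min\{\gamma_d-p_d,\ \gamma_D-p_D\}$. By Lemma 1, on $A$,
$$|L_n^*-\tilde L_n|\le\frac K{n^2}\sum_{i=1}^ns_i^{\gamma_d-p_d}(1-s_i)^{\gamma_D-p_D}\le\frac K{n^{\rho}}\sum_{i=1}^ni^{\rho-2}\le Kr_n(\rho). \tag{12}$$
For the middle inequality, split the sum at $s_i=\frac12$ and replace $i$ by $n+1-i$ in the upper half. Now
$$\rho=\min\{\lambda,\ 2+\gamma_d-\kappa_d,\ 2+\gamma_D-\kappa_D\},$$
and the last two entries exceed $1$ by (A4). Thus either $\rho=\lambda$, or both $\rho$ and $\lambda$ exceed $1$. In either case $r_n(\rho)=r_n(\lambda)$.

Since $a$ may be taken arbitrarily large in (11), the bound (12) gives $L_n^*-\tilde L_n=\mathcal O_P(r_n(\lambda))$. Together with (3) this proves (4). Finally, $\min\{\delta_1,\delta_2\}<\lambda$ implies $r_n(\lambda)=\mathcal O(r_n(\min\{\delta_1,\delta_2\}))$, and (5) follows. $\square$

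## REFERENCES

[1] BEARE, B. K.—KAJI, T.: *The integrated quantile process under heavy tails*, arXiv:2612.17959 (2026).

[2] BOOS, D. D.: *A differential for L-statistics*, Ann. Statist. **7** (1979), 955–959.

[3] CHEN, L. H. Y.—SHAO, Q.-M.: *Normal approximation for nonlinear statistics using a concentration inequality approach*, Bernoulli **13** (2007), 581–599.

[4] DANIELS, H. E.: *The statistical theory of the strength of bundles of threads. I*, Proc. Roy. Soc. London Ser. A **183** (1945), 405–435.

[5] GOVINDARAJULU, Z.—MASON, D. M.: *A strong representation for linear combinations of order statistics with application to fixed-width confidence intervals for location and scale parameters*, Scand. J. Statist. **10** (1983), 97–115.

[6] HELMERS, R.—HUŠKOVÁ, M.: *A Berry-Esseen bound for L-statistics with unbounded weight functions*. In: Proceedings of the Third Prague Symposium on Asymptotic Statistics, Elsevier, Amsterdam, 1984, pp. 93–101.

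[7] HELMERS, R.—JANSSEN, P.—SERFLING, R.: *Berry-Esséen and bootstrap results for generalized L-statistics*, Scand. J. Statist. **17** (1990), 65–77.

[8] HÖNSCHOVÁ, E.—RUBLÍK, F.: *On asymptotic linearity of L-estimates*, Math. Slovaca **59** (2009), 667–678.

[9] JUREČKOVÁ, J.—SEN, P. K.: *Robust Statistical Procedures. Asymptotics and Interrelations*, John Wiley & Sons, New York, 1996.

[10] SERFLING, R. J.: *Approximation Theorems of Mathematical Statistics*, John Wiley & Sons, New York, 1980.

[11] SHORACK, G. R.: *Functions of order statistics*, Ann. Math. Statist. **43** (1972), 412–427.
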